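# How close to dominant can a monotone imitation rule be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oyarzun and Ruf showed that no first-order monotone (FOM) imitation rule is best in every environment. We ask which rule comes closest. We measure performance by the expected net flow toward stochastically dominant actions per encounter, and compare it with the best that FOM rules can do in the same environment. For payoffs in $[0,1]$ we compute the worst-case regret of every FOM rule. The smallest value is $1/3$ and, identifying rules with equal net-switching functions, only Imitate if Better attains it. This remains true on every finite payoff set with at least nine elements, and nine cannot be lowered. If the comparison is by ratios, the unique optimum on a set of $n$ payoffs is Proportional Imitation applied to payoff ranks. For $n\ge 9$, mixtures of the two rules trace the frontier between the two criteria, up to $1/(n-1)$ in regret.

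**Keywords:** Imitation, Stochastic dominance, Minimax regret, Likelihood ratio order, Ironing

**JEL Classification:** D81, D83

## 1 Introduction

Someone who sees a neighbor earn more may copy him regardless of the size of the difference, or she may copy him more readily when the difference is large. The first behavior is known as Imitate if Better (IIB). The leading example of the second is Schlag's [11] Proportional Imitation rule. Both are *first-order monotone* (FOM) in the sense of Oyarzun and Ruf [8]: in a population that uses either rule, the share of first-order stochastically dominant actions grows in expectation.

When actions are ranked by their means, Schlag finds one rule that outperforms all other improving rules in every environment. Oyarzun and Ruf prove that FOM rules have no such dominant member, and they leave the choice among them open. Their result does not say how much is lost by committing to one rule before the environment is known, or which rule loses least. We answer both questions, in their model of a population that uses a common rule and in which each individual observes one other.

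After setting up the model in Section 2, we find in Section 3 the best performance that FOM rules can reach in a known environment. It is obtained by pooling adjacent payoffs into categories and applying IIB to the categories. No pooling is needed exactly when the payoff distributions are ordered by likelihood ratio. This gives a familiar form to the family of inequalities by which [8] describes the environments where IIB is dominant.

Section 4 contains the main result. Let payoffs range over $[0,1]$. We determine, for every FOM rule and every $v$, the worst performance of the rule over the environments in which the best attainable performance is $v$. The answer depends on the rule only through its response $\kappa$ to the smallest payoff advantages. In particular, the worst-case regret is $1-\kappa$ if $\kappa\le 1/2$, and $1/(1+2\kappa)$ if $\kappa\geq 1/2$. Thus IIB is the unique minimax regret rule, with regret $1/3$. Proportional Imitation has the largest possible regret, namely one. The proof rests on a sharp inequality between a Lipschitz function and its concave majorant, proved in Appendix A.

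One might suspect that this conclusion requires arbitrarily small payoff differences. Section 5 shows that it does not. IIB is the unique minimax regret rule as soon as there are nine possible payoffs. With five to eight payoffs another rule does strictly better, as shown in Appendix B. Section 5 also considers the *fraction* of the best attainable performance that a rule guarantees. With $n$ payoffs the largest such fraction is $1/(n-1)$, and only Proportional Imitation in payoff ranks attains it. The two leading examples of [8] are therefore the solutions of the absolute and the relative versions of one problem.

The closest earlier results are Propositions 2 and 3 of [8], which identify when IIB fails to be best but do not bound its shortfall. Minimax regret goes back to Savage [10], and Schlag [12] applies it to expected payoffs in choices between two actions. Loginov [6] studies the dynamics that IIB generates in games. Section 3 uses the ironing technique of Myerson [7] and ideas from the theory of receiver operating characteristic (ROC) curves. It is known that the area under such a curve is the probability that one random variable exceeds another, with ties split evenly (Bamber [2]). It is also known that pooling by isotonic regression yields the convex hull of the curve (Fawcett and Niculescu-Mizil [4]; see also Provost and Fawcett [9]), and that concavity corresponds to a monotone likelihood ratio (see Gneiting and Vogel [5]). Section 3 adds that pooling is optimal among all monotone pairwise comparisons, including those that do not come from a ranking. The sufficiency part of Corollary 1 also follows from Shanthikumar and Yao [13]. To our knowledge, the results of Sections 4 and 5 and the inequality of Appendix A are new.

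## 2 Framework

We use the model of [8]. A finite population $W$ chooses from a finite set of actions $A$, with $|W|,|A|\geq 2$. Action $a$ yields a payoff with law $\mu_a$ on a set $Z$, independently across individuals. The set $Z$ is either $[0,1]$, as in [8], or a finite subset of it with at least two elements. The vector $(\mu_a)_{a\in A}$ is the *environment*. The set of actions that first-order stochastically dominate all others is $A^*$, and $p(A^*)$ is its current share of the population.

Individual $c$ observes one other individual $d$, with probability $\Pr(c\curvearrowright d)=\Pr(d\curvearrowright c)>0$. If she obtained $x$ from $a$ and sees that he obtained $y$ from $a'$, she next plays $a''$ with probability $L(a,x,a',y)_{a''}$. Everyone uses the same Borel measurable rule $L$. The expected share of $A^*$ in the next period is $p'_L(A^*)$. The rule is FOM if $p'_L(A^*)\ge p(A^*)$ always holds, strictly so when $0<p(A^*)<1$. For $a\ne a'$, the *net-switching function* is

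$$g_{aa'}(x,y):=L(a,x,a',y)_{a'}-L(a',y,a,x)_a .$$

Call a bounded Borel function $g$ on $Z^2$ *monotone* if $g(x,y)=-g(y,x)$ and $g$ is non-decreasing in $y$. It is then non-increasing in $x$. Let $\mathcal M$ be the set of monotone functions with $|g|\le1$. Let $\mathcal M_+$ consist of those members of $\mathcal M$ with $g(x,y)>0$ whenever $y>x$.

**Theorem** (Oyarzun and Ruf [8], Proposition 1). *Let $Z=[0,1]$. A rule is FOM if and only if it only selects the individual's own action or the observed one, and all its net-switching functions belong to $\mathcal M_+$.*

For finite $Z$ we take these conditions as the definition of FOM. As in [8], IIB means any such rule whose net-switching functions all equal $g^{IIB}(x,y):=\operatorname{sgn}(y-x)$.

A *pair* $P=(\mu,\nu)$ consists of two distinct laws on $Z$ whose distribution functions satisfy $F_\nu\le F_\mu$. Define

$$\Gamma(g,P):=\iint g(x,y)\,d\mu(x)\,d\nu(y),\qquad V(P):=\sup_{g\in\mathcal M_+}\Gamma(g,P).$$

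Every monotone $g$ satisfies

$$\Gamma(g,P)\ge\iint g\,d\mu\,d\mu=0. \tag{1}$$

The supremum $V(P)$ is unchanged if $\mathcal M_+$ is replaced by $\mathcal M$, because $(1-\varepsilon)g+\varepsilon g^{IIB}\in\mathcal M_+$ for $g\in\mathcal M$ and $\varepsilon\in(0,1)$. Taking $g(x,y)=1_{\{y>z\}}-1_{\{x>z\}}$ gives

$$V(P)\ge F_\mu(z)-F_\nu(z)\quad\text{for all } z. \tag{2}$$

Hence $0<V(P)\le 1$.

Suppose that $0<p(A^*)<1$. Let $\omega_{aa'}$ be the expected fraction of the population that plays $a$ and observes $a'$. Let $\omega>0$ be the sum of these fractions over $a\notin A^*$ and $a'\in A^*$. By symmetry of sampling, the *gain* of a FOM rule is

$$G_L:=\frac{p'_L(A^*)-p(A^*)}{\omega}=\sum_{a\notin A^*,\,a'\in A^*}\frac{\omega_{aa'}}{\omega}\,\Gamma\big(g_{aa'},(\mu_a,\mu_{a'})\big). \tag{3}$$

Let $G^*$ be the supremum of $G_L$ over all FOM rules.

**Definition 1.** The *regret* of a FOM rule is $R(L):=\sup\,(G^*-G_L)$, and its *efficiency* is $E(L):=\inf G_L/G^*$. Both extrema are taken over all environments, sampling procedures and current choices with $0<p(A^*)<1$.

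A dominant rule would have regret zero and efficiency one. For $g\in\mathcal M_+$, put

$$R(g):=\sup_P\,[V(P)-\Gamma(g,P)],\qquad E(g):=\inf_P\frac{\Gamma(g,P)}{V(P)}.$$

**Lemma 1.** *For every FOM rule, $R(L)=\max_{a\ne a'}R(g_{aa'})$ and $E(L)=\min_{a\neq a'}E(g_{aa'})$.*

*Proof.* Any $g\in\mathcal M_+$ can be assigned to each unordered pair of actions, by switching with probability $\max\{g(x,y),0\}$. So $G^*$ is the average in (3) with $V$ in place of $\Gamma$. This bounds $R(L)$ from above and $E(L)$ from below. For the reverse bounds, fix $a\ne a'$ and $P=(\mu,\nu)$. Give $a'$ the law $\nu$ and all other actions the law $\mu$, and let exactly $a$ and $a'$ be played. Then $G_L=\Gamma(g_{aa'},P)$ and $G^*=V(P)$. □

The same argument shows that omitting the division by $\omega$ multiplies all regrets by one constant. From now on we work with a single function $g$.

## 3 The best rule for a given environment

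Fix a pair $P=(\mu,\nu)$. Let $m:=(\mu+\nu)/2$, with distribution function $H$ and quantile function $Q$. Write $d\mu=(1+\rho)\,dm$ and $d\nu=(1-\rho)\,dm$, where $|\rho|\le1$. The *profile* of $P$ is

$$f(r):=\int_0^r\rho(Q(t))\,dt,\qquad r\in[0,1].$$

It is 1-Lipschitz, vanishes at $0$ and $1$, and satisfies $f(H(x))=(F_\mu(x)-F_\nu(x))/2$. It is affine on each of the intervals $[H(x-),H(x)]$, and these intervals cover $[0,1]$. Hence $f\ge0$.

Let $\bar f$ be the least concave majorant of $f$. Since $0\le\bar f(r)\le\min\{r,1-r\}$, it is also 1-Lipschitz and vanishes at both endpoints. It is affine on each component of the open set $\{\bar f>f\}$. Let $\bar f'$ denote its left derivative, with $\bar f'(0):=1$. The function $u(x):=-\bar f'(H(x))$ is non-decreasing, and we call it the *ironed payoff*.

**Proposition 1.** *For every pair $P$,*

$$\Gamma(g^{IIB},P)=4\int_0^1 f,\qquad V(P)=4\int_0^1\bar f .$$

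*The value $V(P)$ is attained in $\mathcal M$ by $g^*(x,y):=\operatorname{sgn}(u(y)-u(x))$.*

*Proof.* Step 1: For $g\in\mathcal M$, let $\hat g(r,t):=g(Q(r),Q(t))$ and $w(t):=\int_0^1\hat g(r,t)\,dr$. The function $w$ is bounded and non-decreasing. Antisymmetry and integration by parts give

$$\begin{aligned}\Gamma(g,P)&=\iint\hat g(r,t)\,(1+f'(r))(1-f'(t))\,dr\,dt\\&=\iint\hat g(r,t)\,(f'(r)-f'(t))\,dr\,dt=-2\int_0^1 wf'=2\int_{(0,1)}f\,dw .\end{aligned}\tag{4}$$

For IIB we have $w(t)=H(x-)+H(x)-1$, where $x=Q(t)$. If $x$ is not an atom of $m$, this equals $2t-1$. If $x$ is an atom, it is the average of $2t-1$ over $[H(x-),H(x)]$, an interval on which $f'$ is constant. Thus $\Gamma(g^{IIB},P)=-2\int(2t-1)f'(t)\,dt=4\int f$.

Step 2: For any $g\in\mathcal M$, reading the second line of (4) backwards with $\bar f$ in place of $f$ yields

$$\Gamma(g,P)\le2\int\bar f\,dw=\iint\hat g(r,t)\,(\bar f'(r)-\bar f'(t))\,dr\,dt\le\iint|\bar f'(r)-\bar f'(t)|\,dr\,dt. \tag{5}$$

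As $\bar f'$ is non-increasing, the last integral is $-2\int(2t-1)\bar f'(t)\,dt=4\int\bar f$.

Step 3: The function $\bar f$ is affine on every interval $[H(x-),H(x)]$, because replacing it there by its chord gives a concave majorant of $f$. Hence $u(Q(t))=-\bar f'(t)$ for almost every $t$. For $g=g^*$, the second inequality in (5) is therefore an equality. Moreover, $w$ is then constant on each component of $\{\bar f>f\}$, since $\bar f'$ is. So the first inequality is an equality too. □

In particular, $V(P)$ does not depend on the set $Z$ in which the payoffs are embedded.

**Corollary 1.** *$\Gamma(g^{IIB},P)=V(P)$ if and only if the likelihood ratio $(1-\rho)/(1+\rho)\in[0,\infty]$ has a non-decreasing version. Hence IIB is dominant in an environment if and only if each dominant action is larger than each other action in the likelihood ratio order.*

*Proof.* Equality holds if and only if $f=\bar f$. In that case $\rho=-u$ holds $m$-almost everywhere, by Step 3. Conversely, if $\rho$ is non-increasing, then $f$ is concave. The second statement follows from (3). □

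## 4 Minimax regret

We begin with the environments that turn out to be the worst. Let $x_1<\dots<x_5$ and $\theta\in(0,1/2]$, and let $\delta_x$ be the point mass at $x$. The *five-point pair* is

$$\mu=\theta\delta_{x_1}+(1-2\theta)\delta_{x_3}+\theta\delta_{x_4},\qquad \nu=\theta\delta_{x_2}+(1-2\theta)\delta_{x_3}+\theta\delta_{x_5}.$$

Writing $g_{ij}:=g(x_i,x_j)$, we have

$$\Gamma(g,P)=\theta^2\,[g_{12}+g_{45}+g_{15}-g_{24}]+\theta(1-2\theta)\,[g_{13}-g_{23}+g_{35}-g_{34}]. \tag{6}$$

The profile consists of two triangles of height $\theta/2$, with bases $[0,\theta]$ and $[1-\theta,1]$. By Proposition 1,

$$\Gamma(g^{IIB},P)=2\theta^2,\qquad V(P)=2\theta-\theta^2. \tag{7}$$

For $\theta=1/3$, IIB gains $2/9$, whereas treating $x_2,x_3,x_4$ as equal gains $5/9$.

Define $\kappa(g):=\inf_{x<y}g(x,y)$ and

$$\psi(v):=\begin{cases}2\big(1-\sqrt{1-v}\big)^2&\text{if }v\le 3/4\\ 2v-1&\text{if }v\ge3/4,\end{cases}\qquad \Phi(\kappa):=\begin{cases}1-\kappa&\text{if }\kappa\le1/2\\[2pt] \dfrac1{1+2\kappa}&\text{if }\kappa\ge1/2.\end{cases}$$

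**Proposition 2.** *Let $g\in\mathcal M_+$.*

*(i) For every $Z$ and every pair $P$, we have $\Gamma(g,P)\ge\kappa(g)\,\psi(V(P))$. Moreover, $R(g)\le\Phi(\kappa(g))$.*

*(ii) If $Z=[0,1]$, both bounds are exact:*

$$\inf\{\Gamma(g,P):V(P)=v\}=\kappa(g)\,\psi(v)\quad\text{for all }v\in(0,1],\qquad R(g)=\Phi(\kappa(g)).$$

*Proof.* Step 1: We show that $\Gamma(g^{IIB},P)\ge\psi(V(P))$. Proposition 1 and Lemma 2 of Appendix A give

$$V(P)-\kappa\,\Gamma(g^{IIB},P)\le\frac1{1+2\kappa}\qquad\text{for all }\kappa\ge\tfrac12. \tag{8}$$

If $V(P)\ge3/4$, take $\kappa=1/2$. Otherwise write $V(P)=2\theta-\theta^2$ with $\theta\in(0,1/2)$, and take $\kappa=(1-\theta)/(2\theta)$. The right side of (8) is then $\theta$, so $\Gamma(g^{IIB},P)\ge(\theta-\theta^2)/\kappa=2\theta^2=\psi(V(P))$.

Step 2: For each $v\in(0,1]$, any five payoffs support a pair with $V(P)=v$ and $\Gamma(g^{IIB},P)=\psi(v)$. For $v\le3/4$ this is (7). For $v\ge3/4$, write $v=1-\theta(1-\theta)$ with $\theta\in[0,1/2]$, and take

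$$\mu=\theta\delta_{x_1}+(1-\theta)\delta_{x_3},\qquad\nu=\theta\delta_{x_2}+(1-\theta)\delta_{x_4}.$$

IIB gains $\theta^2+(1-\theta)^2=2v-1$. Pooling $x_2$ with $x_3$ gains $v$, and (8) with $\kappa=1/2$ shows that $V(P)\le v$.

Step 3: We claim that $\sup_v\,[v-\kappa\psi(v)]=\Phi(\kappa)$ for $\kappa\in[0,1]$. For $\kappa\ge1/2$, the upper bound follows from Step 2 and (8). It is attained at $v=2\theta-\theta^2$ with $\theta=1/(1+2\kappa)$. For $\kappa\le1/2$,

$$v-\kappa\psi(v)=\big[v-\tfrac12\psi(v)\big]+\big(\tfrac12-\kappa\big)\psi(v)\le1-\kappa,$$

with equality at $v=1$.

Step 4: Let $\kappa=\kappa(g)$. The function $g-\kappa g^{IIB}$ is antisymmetric. It is non-negative and non-decreasing in $y$ for $y>x$, and non-positive and non-decreasing in $y$ for $y<x$. So it is monotone, and (1) gives $\Gamma(g,P)\ge\kappa\,\Gamma(g^{IIB},P)$. Steps 1 and 3 now prove (i).

For (ii), fix $\varepsilon>0$ and choose $x<y$ with $g(x,y)<\kappa+\varepsilon$. By monotonicity, $|g-\kappa g^{IIB}|<\varepsilon$ on $[x,y]^2$. Placing the pair of Step 2 inside $[x,y]$ gives $V(P)=v$ and $\Gamma(g,P)\le\kappa\psi(v)+\varepsilon$. This proves the first formula, and Step 3 gives the second. □

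Since $\Phi$ is strictly decreasing, and $\kappa(g)=1$ only for $g^{IIB}$, Lemma 1 gives the following answer to our question.

**Corollary 2.** *Let $Z=[0,1]$. Every FOM rule has regret at least $1/3$, with equality if and only if it is IIB.*

At the other extreme, $\kappa(g)=0$ as soon as $g(x,\cdot)$ is continuous at $x$ for a single $x\in(0,1)$. Proportional Imitation, for which $g(x,y)=y-x$, therefore has regret one. So does every FOM rule that is also second-order monotone, because such rules are concave in $y$ ([8], Proposition 7).

**Remark 1.** On $Z=[0,1]$, the optimality of IIB extends to other measures of loss. Let $\Lambda(v,\gamma)$ be continuous and non-increasing in $\gamma$. Proposition 2 gives

$$\sup_P\Lambda\big(V(P),\Gamma(g,P)\big)=\sup_v\Lambda\big(v,\kappa(g)\psi(v)\big),$$

and IIB minimizes the right side. For example, with two actions and no experimentation, the infinite population dynamics of [8] are $p^{t+1}=p^t+\Gamma\,p^t(1-p^t)$. Here $p^T$ is continuous and non-decreasing in $\Gamma\in[0,1]$. So IIB minimizes the worst-case shortfall in $p^T$, for every horizon $T$ and every initial share.

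## 5 Finitely many payoffs

Let $Z$ have $n$ elements. Only their order matters, so we label them by consecutive integers. For $n\ge5$, Proposition 2(i) and (7) show that $R(g^{IIB})=1/3$. The lower bound for other rules needs a new argument, because an environment can no longer be squeezed into a small interval.

**Proposition 3.** *(i) If $n\ge9$, then $R(g)>1/3$ for every $g\in\mathcal M_+$ other than $g^{IIB}$.*

*(ii) If $5\le n\le8$, then $R(g)<1/3$ for some $g\in\mathcal M_+$.*

*Proof.* Part (ii) is proved in Appendix B. For (i), suppose that $R(g)\le1/3$. Any two payoffs lie in a subset of nine, so it suffices to show that $g=g^{IIB}$ on any nine payoffs. Label them $0,\dots,8$, and let $\varphi_{ij}:=1-g(i,j)\ge0$ for $i<j$. By monotonicity, $\varphi_{ij}$ does not increase when the interval $[i,j]$ is widened.

For $1\le i<j<k\le7$, consider the five-point pair on $(i-1,i,j,k,k+1)$ with $\theta=1/3$. By (6) and (7), its value is $5/9$ and $g$ gains $(2+N_{ijk})/9$, where

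$$N_{ijk}:=\varphi_{ij}+\varphi_{jk}+\varphi_{ik}-\varphi_{i-1,i}-\varphi_{i-1,j}-\varphi_{j,k+1}-\varphi_{k,k+1}-\varphi_{i-1,k+1}. \tag{9}$$

Hence $N_{ijk}\ge0$ for all these triples. This system and the monotonicity conditions are linear, and they are invariant under the reflection $i\mapsto8-i$. The average of $\varphi$ and its reflection vanishes only if $\varphi$ does. We may thus assume that $\varphi_{ij}=\varphi_{8-j,8-i}$.

After using this symmetry and dropping some non-negative terms on the right, seven of the inequalities read

$$\begin{aligned}
(123)&\qquad\varphi_{12}+\varphi_{13}+\varphi_{23}\ge\varphi_{01}+\varphi_{24}+\varphi_{34},\\
(124)&\qquad\varphi_{12}+\varphi_{14}+\varphi_{24}\ge\varphi_{25}+\varphi_{34},\\
(134)&\qquad\varphi_{13}+\varphi_{14}\ge\varphi_{35},\\
(234)&\qquad\varphi_{23}+\varphi_{24}\ge\varphi_{12}+\varphi_{13}+\varphi_{35},\\
(235)&\qquad\varphi_{35}\ge\varphi_{12}+\varphi_{13},\\
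(245)&\qquad\varphi_{25}+\varphi_{34}\ge\varphi_{12}+\varphi_{14}+\varphi_{23},\\
(345)&\qquad2\varphi_{34}+\varphi_{35}\ge2\varphi_{23}+2\varphi_{24}.
\end{aligned}$$

Rows (134) and (235) give $\varphi_{14}\ge\varphi_{12}$. By monotonicity, $\varphi_{12}=\varphi_{13}=\varphi_{14}=:\alpha$, and then $\varphi_{35}=2\alpha$. Rows (124) and (245) give $\varphi_{24}\ge\varphi_{23}$, so $\varphi_{23}=\varphi_{24}=:\beta$. Row (234) now says that $\beta\ge2\alpha$, and row (123) that $\varphi_{01}+\varphi_{34}\le2\alpha$. By row (345),

$$8\alpha\le4\beta\le2\varphi_{34}+2\alpha\le6\alpha .$$

Therefore $\alpha=\beta=\varphi_{01}=\varphi_{34}=0$. By symmetry $\varphi$ vanishes on all adjacent payoffs, and by monotonicity it vanishes everywhere. □

We turn to efficiency. On $[0,1]$ every FOM rule has efficiency zero, by Proposition 2(ii) and the fact that $\psi(v)/v\to0$ as $v\to0$. On a finite set, the criterion selects a rule. Label the payoffs $1,\dots,n$ and let

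$$g^{PI}(i,j):=\frac{j-i}{n-1}.$$

When the payoffs are evenly spaced from $0$ to $1$, this is the net-switching function of Proportional Imitation.

**Proposition 4.** *Let $n\geq 2$. For every $g\in\mathcal M_+$,*

$$E(g)=\min_{i\le n,\;k<n}\,[g(i,k+1)-g(i,k)]\le\frac1{n-1}.$$

*The bound is attained if and only if $g=g^{PI}$.*

*Proof.* Denote the minimum by $\sigma$. Given a pair $P$, let $D_k:=F_\mu(k)-F_\nu(k)\ge0$. For a monotone $h$, subtracting $\iint h\,d\mu\,d\mu=0$ and summing by parts gives

$$\Gamma(h,P)=\sum_{k<n}D_k\sum_i\mu(\{i\})\,[h(i,k+1)-h(i,k)]. \tag{10}$$

The numbers $h(i,k)$ and $h(i,k+1)$ never have opposite signs. So each bracket is at most one when $h\in\mathcal M$, and $V(P)\le\sum_kD_k$. Since $\Gamma(g,P)\ge\sigma\sum_kD_k$, we obtain $E(g)\ge\sigma$.

Now let $(i,k)$ attain the minimum, and take $\mu=(1-\varepsilon)\delta_i+\varepsilon\delta_k$ and $\nu=(1-\varepsilon)\delta_i+\varepsilon\delta_{k+1}$. Then $V(P)\ge\varepsilon$ by (2), and $\Gamma(g,P)\le\varepsilon(\sigma+\varepsilon)$ by (10). Letting $\varepsilon\to0$ shows that $E(g)=\sigma$.

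Finally, suppose that $E(g)\ge\lambda/(n-1)$. Then

$$h:=g-\lambda g^{PI}\ \text{ is monotone, and }\ |h|\le h(1,n)\le1-\lambda. \tag{11}$$

Thus $\lambda\le1$, and $\lambda=1$ forces $g=g^{PI}$. Clearly $g^{PI}$ attains the bound. □

The two criteria select different rules. The next result describes the trade-off between them.

**Proposition 5.** *Let $n\ge9$ and $\lambda\in[0,1]$. The mixture $g_\lambda:=(1-\lambda)g^{IIB}+\lambda g^{PI}$ has efficiency $\lambda/(n-1)$ and regret at most $\Phi(1-\lambda)$. Every $g\in\mathcal M_+$ with $E(g)\ge\lambda/(n-1)$ satisfies*

$$R(g)\ge\Phi(1-\lambda)-\frac1{n-1}.$$

*Proof.* The claims about $g_\lambda$ follow from Propositions 4 and 2(i). Let $\kappa:=1-\lambda$, and write $g=\lambda g^{PI}+h$ as in (11).

If $\kappa\le1/2$, the pair $(\delta_1,\delta_2)$ gives $R(g)\ge1-g(1,2)\ge1-\kappa-1/(n-1)$.

If $\kappa>1/2$, let $\theta:=1/(1+2\kappa)$, $J:=\lfloor(n-3)/2\rfloor$ and $c:=J+2$. Note that $3J\ge n-1$ for $n\ge9$. For $j=1,\dots,J$, let $P_j$ be the five-point pair with parameter $\theta$ on

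$$(c-j-1,\ c-j,\ c,\ c+j,\ c+j+1).$$

By (10), $\Gamma(g^{PI},P_j)=2\theta/(n-1)\le1/(n-1)$. Now apply (6) to $h$ and sum over $j$. Each of the differences $h_{15}-h_{24}$, $h_{13}-h_{23}$ and $h_{35}-h_{34}$ telescopes to at most $\kappa$. Since $\theta^2+2\theta(1-2\theta)\le1/3$,

$$\frac1J\sum_j\Gamma(h,P_j)\le2\kappa\theta^2+\frac\kappa{3J}\le2\kappa\theta^2+\frac\kappa{n-1}.$$

Hence $\Gamma(g,P_j)\le2\kappa\theta^2+1/(n-1)$ for some $j$. The result follows because $V(P_j)-2\kappa\theta^2=\theta=\Phi(\kappa)$. □

## 6 Discussion

The two criteria guard against different environments. Regret is driven by environments in which much could be learned, but only from payoff differences to which the rule responds weakly. IIB responds fully to every difference. Efficiency is driven by environments in which the two actions differ only in a rare outcome. That outcome is almost always compared with a common third payoff, and IIB cannot distinguish two outcomes that both exceed this payoff. Proportional Imitation can.

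The mixture $g_\lambda$ has a simple implementation. An individual who sees a higher payoff switches with a fixed probability, plus a term proportional to the difference in ranks. Dependence on both the direction and the size of a payoff gap is what Apesteguia, Huck and Oechssler [1] observe in the laboratory, although in a strategic setting. Proposition 5 gives a reason for rules of this shape within the present model.

Proposition 2 can also be read as a statement about ROC curves. The graph of the profile is an affine image of the ROC curve of $(\mu,\nu)$. The area under that curve is $(1+\Gamma(g^{IIB},P))/2$, and the area under its convex hull is $(1+V(P))/2$. Thus, for an ROC curve that never falls below the diagonal, taking the convex hull adds at most $1/6$ to the area, and this constant is sharp.

We have not determined the minimax value for five to eight payoffs. Nor have we treated second-order monotone rules against a second-order benchmark. Concavity is not preserved by increasing changes of the payoff scale, so that problem would need different methods.

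## A Technical lemma

**Lemma 2.** *Let $f:[0,1]\to[0,\infty)$ be 1-Lipschitz with $f(0)=f(1)=0$, and let $\bar f$ be its least concave majorant. For every $\kappa\ge1/2$,*

$$\int_0^1\bar f-\kappa\int_0^1f\le C_\kappa:=\frac1{4(1+2\kappa)}.$$

*If $f$ is piecewise linear and equality holds for $\kappa=1$, then $f$ consists of two triangles of height $1/6$ with bases $[0,1/3]$ and $[2/3,1]$, and vanishes between them.*

*Proof.* Let $M:=\max f\le1/2$ and $e:=1-2M$. If $e=0$, then $f(r)=\bar f(r)=\min\{r,1-r\}$. The left side is then $(1-\kappa)/4\le C_\kappa$, with strict inequality at $\kappa=1$. So assume that $e>0$.

Step 1: We reduce the problem to polygons. Choose points $0=r_0<\dots<r_k=1$ at which $f=\bar f$, among them a maximizer of $f$. Let $\ell$ interpolate $f$ linearly between these points.

Such functions $\ell$ approximate $\bar f$ uniformly. To see this, take a fine grid, add a maximizer of $f$, and replace each grid point lying in $\{\bar f>f\}$ by the two endpoints of its component. Then $\ell=\bar f$ on the original grid, and both functions are 1-Lipschitz. It therefore suffices to bound $\int\ell-\kappa\int f$.

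Step 2: We reduce the problem to one segment. Let $\alpha_i\le\beta_i$ be the values of $f$ at the two ends of $I_i:=[r_{i-1},r_i]$, and let

$$e_i:=|I_i|-(\beta_i-\alpha_i)\ge0 .$$

By concavity of $\bar f$, the values $f(r_i)$ first rise from $0$ to $M$ and then fall to $0$. Hence

$$\sum_ie_i=e,\qquad\sum_i\frac{\beta_i^2-\alpha_i^2}2=M^2 .$$

On $I_i$, the function $f$ lies above zero and above the two lines that descend with unit slope from the endpoints of its graph. Consequently

$$\int_{I_i}f\ge\frac{\beta_i^2-\alpha_i^2}2+\int_0^{e_i}\Big(\alpha_i-\frac t2\Big)^+dt,\qquad\int_{I_i}\ell=\frac{\beta_i^2-\alpha_i^2}2+e_i\,\frac{\alpha_i+\beta_i}2 . \tag{12}$$

Define

$$\chi(z,\alpha):=\int_0^z\Big[\frac{\alpha+M}2-\kappa\Big(\alpha-\frac t2\Big)^+\Big]dt,\qquad T(\alpha):=(1-\kappa)M^2+\chi(e,\alpha).$$

The function $\chi(\cdot,\alpha)$ is convex and vanishes at zero, so $\chi(e_i,\alpha)\le(e_i/e)\chi(e,\alpha)$. Using (12) and $\beta_i\le M$, we obtain

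$$\int\ell-\kappa\int f\le(1-\kappa)M^2+\sum_i\chi(e_i,\alpha_i)\le\sum_i\frac{e_i}e\,T(\alpha_i). \tag{13}$$

Step 3: We show that $T(\alpha)\le C_\kappa$ for $0\le\alpha\le M$. If $\alpha\le e/2$, then

$$\begin{aligned}T(\alpha)&=\frac{M+\alpha}2-M\alpha-\kappa(M^2+\alpha^2)\\&=C_\kappa-\frac{1+2\kappa}4\Big(M+\alpha-\frac1{1+2\kappa}\Big)^2-\frac{2\kappa-1}4(M-\alpha)^2\le C_\kappa .\end{aligned}\tag{14}$$

If $e/2<\alpha\le M$, then $e<1/2$, and $T$ is affine on $[e/2,M]$. The left endpoint is covered by (14). At the right endpoint,

$$T(M)=\frac{1-\kappa+(2\kappa-1)e^2}4\le\frac{3-2\kappa}{16}=C_\kappa-\frac{(2\kappa-1)^2}{16(1+2\kappa)}. \tag{15}$$

This proves the inequality.

Step 4: Suppose that $f$ is piecewise linear and that equality holds for $\kappa=1$. Let the $r_i$ be the vertices of $\bar f$, so that $\ell=\bar f$. Equality in (13) requires $\beta_i=M$ and $T(\alpha_i)=C_1$ whenever $e_i>0$. By (14) and (15), this means that $\alpha_i=\beta_i=M=1/6$.

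Thus $\bar f$ has one flat segment, and its other segments have slope $\pm1$. The flat segment is $[1/6,5/6]$, and $f=\bar f$ outside it by the Lipschitz condition. On the flat segment, $f$ must equal the lower bound used in (12). This is the stated shape. □

## B Five to eight payoffs

This appendix proves Proposition 3(ii). Restricting $g$ to a subset of payoffs cannot raise its regret, so it suffices to treat $n=8$. Label the payoffs $0,\dots,7$.

Step 1: We construct a perturbation of IIB. Set $\varphi_{0j}=\varphi_{i7}=0$, and let the remaining $\varphi_{ij}$ be as follows.

| $i\backslash j$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| **1** | 2 | 2 | 2 | 0 | 0 |
| **2** | | 5 | 3 | 1 | 0 |
| **3** | | | 5 | 3 | 2 |
| **4** | | | | 5 | 2 |
| **5** | | | | | 2 |

These numbers do not increase when $[i,j]$ is widened. For $0<\varepsilon<1/5$, the antisymmetric function with $g_\varepsilon(i,j):=1-\varepsilon\varphi_{ij}$ for $i<j$ therefore belongs to $\mathcal M_+$. Write

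$$\Gamma(g_\varepsilon,P)=\Gamma(g^{IIB},P)+\varepsilon\Delta(P).$$

Here $\Delta$ is an antisymmetric bilinear form in $(\mu,\nu)$, and $|\Delta|\le5$. Substitution in (9) gives

| $ijk$ | 123 | 124 | 125 | 126 | 134 | 135 | 136 | 145 | 234 | 235 |
|---|---|---|---|---|---|---|---|---|---|---|
| $N_{ijk}$ | 1 | 1 | 1 | 2 | 1 | 1 | 4 | 3 | 1 | 1 |

The other ten triples in $\{1,\dots,6\}$ are the images of these under $i\mapsto7-i$, which leaves $\varphi$ unchanged.

Consider any five-point pair with $\theta=1/3$ and middle payoffs $i<j<k$. Its outer payoffs are at most $i-1$ and at least $k+1$. Moving them outward can only reduce the terms subtracted in (9). Hence $\Delta(P)\ge N_{ijk}/9\ge1/9$.

Step 2: We show that $\Delta(P)\ge1/9$ whenever $V(P)-\Gamma(g^{IIB},P)=1/3$. By Proposition 1 and the equality case of Lemma 2, the profile of such a pair has successive slopes $1,-1,0,1,-1$, on intervals of lengths $\frac16,\frac16,\frac13,\frac16,\frac16$. Therefore

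$$\mu=\tfrac13(m_1+m_3+m_4),\qquad\nu=\tfrac13(m_2+m_3+m_5),$$

where $m_1,\dots,m_5$ are probability measures, each supported strictly below the next. The term of $\Delta(P)$ that pairs $m_3$ with itself vanishes by antisymmetry. So $\Delta(P)$ is the expectation of $\Delta$ over five-point pairs with $\theta=1/3$ whose payoffs are drawn independently from $m_1,\dots,m_5$. Step 1 gives the claim.

Step 3: The set of all $(\mu,\nu)$ with $F_\nu\le F_\mu$, now including $\mu=\nu$, is compact. On it $V$ is continuous, being a supremum of functions with a common Lipschitz constant. By Step 2 and Proposition 2(i), there is $\eta>0$ such that $V(P)-\Gamma(g^{IIB},P)\le1/3-\eta$ on the compact subset where $\Delta(P)\le1/18$. Treating this subset and its complement separately, we find

$$R(g_\varepsilon)\le\max\Big\{\frac13-\eta+5\varepsilon,\ \frac13-\frac\varepsilon{18}\Big\}.$$

This is less than $1/3$ for small $\varepsilon>0$. □
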